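# Fair Policy Search Is Polynomial with a Finite Horizon and Exponential with Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch reinforcement learning algorithm is *fair* if, whatever the amount of data, no policy is more likely to be returned than the best one. We study fair search over all $A^N$ deterministic policies of a Markov decision process with $N$ states and $A$ actions. For finite horizons we give an algorithm that is exactly fair at every sample size, is consistent, runs in polynomial time, and uses no importance weights. For fixed $A$ it finds the optimal policy from $\tilde O(N/\Delta^2)$ samples per state-action pair, where $\Delta$ is the action gap, and we prove a matching lower bound. With discounting the answer is reversed. For every discount factor, if even one pair has fewer than $(A-1)A^{N-2}$ samples, then every fair algorithm is a uniform guess. This threshold is tight within a factor of two.

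## 1 INTRODUCTION

This paper asks whether historical data can be used to *search* for a policy fairly. Doroudi et al. (2017) showed that importance sampling can prefer the worse of two policies most of the time, and they called an algorithm fair if the best policy is always its most likely output. Their fair procedure needs a known effect size, abstains until the sample size is of the order of the squared maximum importance weight, and examines the candidates one by one. In policy search, both the weights and the number of candidates are exponentially large. They left open how unfairness carries over to that setting.

We answer this question for tabular Markov decision processes (MDPs). With a finite horizon, fairness and consistency can be had together in polynomial time and with polynomially many samples (Theorem 4.1). For a fixed number of actions, fairness multiplies the cost of finding the optimal policy by the number of states, up to logarithms (Theorem 5.1). Little more can be demanded: every action at the last step must appear in the data, and making *all* output probabilities follow the order of the values is NP-hard (Theorems 5.2 and 5.3).

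We then show that discounted MDPs behave entirely differently. Below an exponential sample size, a fair algorithm must give every policy the same probability, even in MDPs where the best policy is obvious (Theorem 6.1). The two models are normally interchangeable up to polynomial factors, but fairness separates them exponentially.

Exactly unbiased comparisons of two bounded means were given by Schlag (2006), whose conversion of observations into coin flips we use. Dughmi et al. (2017) sample exactly from exponential weights on unknown means, using a random number of samples that is polynomial in the number of alternatives, here $A^N$. Liu et al. (2026) study the sample complexity of policy selection without fairness. Jabbari et al. (2017) prove an exponential lower bound for a different, online notion of fairness. Their bound comes from the difficulty of reaching a state, whereas ours holds even when every pair can be sampled at will. Closest in method to our exponential bound is McCormack (2025), who bounds the sample size needed for an unbiased test through the polynomials that vanish on the boundary of the null hypothesis. Our proof starts from that idea. Each individual comparison of two policies has low degree, however, and the work lies in showing that their interaction forces exponential degree.

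## 2 BACKGROUND

An MDP has $N$ states and $A\ge2$ actions. We call $x=(s,a)$ a *pair*. A policy maps states to actions, and we write $x\in\pi$ if $\pi(s)=a$. The value functions are $V^\pi,Q^\pi,V^*,Q^*$, and $J(\pi)$ is the value from the start distribution.

The *advantage* of $x$ under $\pi$ is $Q^\pi(x)-V^\pi(s)$, and the *gap* of $x$ is $V^*(s)-Q^*(x)$. The *loss* of a policy is
$$D(\pi)\triangleq\max_s\,\big(V^*(s)-V^\pi(s)\big),$$
and $\pi$ is *optimal* if $D(\pi)=0$.

### 2.1 TWO KINDS OF MDP

In a *finite-horizon* MDP the states form $H$ layers, so a problem with $S$ states per step has $N=SH$. The start state is uniform on the first layer. Each transition moves to the next layer or ends the episode. Rewards are nonnegative, and the return from any pair is at most 1 almost surely.

In a *discounted* MDP any state can follow any other, rewards are discounted by $\gamma\in(0,1)$, and the start state is uniform.

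An MDP is *binary* if the reward of each pair is independent of the next state and lies in $\{0,1\}$, or in $\{0,1/H\}$ for a finite horizon.

### 2.2 HISTORICAL DATA

The data consist of $n_x$ independent samples of the reward and next state for each pair $x$. The counts are arbitrary and may be zero. We write $n=\min_x n_x$.

Independent finite-horizon trajectories from any behavior policy, even an unknown one, can be put in this form. Assign the trajectories evenly to the layers, and keep from each only the transition made in its layer. Given which pairs were kept, their outcomes are independent and have the correct laws. If each pair is visited with probability at least $\rho$, then by a Chernoff bound $O(H(n+\ln(NA/\delta))/\rho)$ trajectories supply $n$ samples per pair with probability $1-\delta$.

## 3 FAIR POLICY SEARCH

Let $p(\pi)$ be the probability that an algorithm returns $\pi$, taken over the data and its own randomness.

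**Definition 3.1** (Doroudi et al., 2017). An algorithm is *fair* on a class of MDPs if, whenever $J$ has a unique maximizer $\pi^*$, we have $p(\pi^*)\ge p(\pi)$ for all $\pi$. It is *strictly fair* if the inequality is strict for $\pi\neq\pi^*$.

A unique maximizer of $J$ is necessarily optimal. Our lower bounds allow the algorithm to abstain, but our algorithms never do.

Fair comparisons do not add up to a fair search. Suppose the second layer is a single state $z$, whose two actions pay Bernoulli rewards with means $3/4$ and $1/4$. Each of three states in the first layer can either move to $z$ or stop with a Bernoulli reward of mean $3/4$. Work backward, and at each state choose the action with the better result on one fresh rollout, breaking ties by a coin. Each of these choices is fair.

An optimal policy is returned with probability $\frac34(\frac12)^3=\frac{24}{256}$. The policy that errs at $z$ and then avoids $z$ is returned with probability $\frac14(\frac34)^3=\frac{27}{256}$. Lowering the stopping reward slightly makes the best policy unique and preserves this inequality. The mistake at $z$ makes the other decisions easier, which concentrates probability on one wrong policy.

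## 4 GUARANTEEING FAIRNESS

To prevent this concentration, Algorithm 1 decides in advance how random each decision will be. It finds sets of near-optimal actions, as Zhang et al. (2025) do for replicability, but it keeps only their *sizes*. Fresh data then determine their members.

We call the $i$-th samples of all pairs, taken together, the $i$-th *scenario*, following Ng and Jordan (2000). An episode meets each pair at most once, so a scenario provides an exact rollout of any policy from any pair.

**Algorithm 1: Fair Policy Search**, with parameter $\delta\in(0,1/2]$.

1. If $n\le 2NA$, return a uniformly random policy. Otherwise set
$$m=\Big\lfloor\frac{n-1}{2NA}\Big\rfloor,\qquad \beta=\frac{\delta^2}{64N^3Am},\qquad \theta=\sqrt{\frac2m\ln\frac{2NA}{\beta}}.$$
2. **Sizing.** Let $\hat Q$ be the optimal action values of the empirical MDP built from the first $NAm$ scenarios. Let $K_s$ be the number of actions $a$ with $\hat Q(s,a)\ge\max_{a'}\hat Q(s,a')-4\theta$.
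3. **Ranking.** Visit the states from the last layer to the first. At state $s$:
   - For each action $a$, use $m$ new scenarios to roll out $(s,a)$ followed by the part of $\hat\pi$ already chosen.
   - For each resulting return $G$, flip a coin with heads probability $(1+2G)/4$.
   - Sort the actions by their numbers of heads, breaking ties uniformly at random, and draw $\hat\pi(s)$ uniformly from the top $K_s$.
4. **Audit.** In one more scenario, roll out $\hat\pi$ from a uniformly random state to get a return $G$. With probability $\delta(1-G)$, return a uniformly random policy. Otherwise return $\hat\pi$.

**Theorem 4.1.** *Algorithm 1 runs in time polynomial in $N$, $A$ and $n$. In every finite-horizon MDP and for all counts, $p(\pi^*)\ge p(\pi)$ for every optimal $\pi^*$ and every $\pi$. If $n>2NA$, then also:*

*(a) $\displaystyle p(\pi^*)-p(\pi)\ge \frac{\delta\,D(\pi)}{4NA^N}$, so the algorithm is strictly fair.*

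*(b) With probability at least $1-2\delta$, the output has loss at most $8H\theta$, and it is optimal if every nonzero gap exceeds $8\theta$.*

If all nonzero gaps are at least $\Delta$, the algorithm therefore finds an optimal policy once
$$n=O\!\left(\frac{NA}{\Delta^2}\ln\frac{NA}{\delta\Delta}\right).$$
With no assumption on the gaps, it has loss at most $\epsilon$ once $n=\tilde O(NAH^2/\epsilon^2)$. It needs to know neither $\Delta$ nor $\epsilon$, and the choice $\delta=1/(n+2)$ makes it consistent. Since it is fair for all counts, it is fair for any number of trajectories from any behavior policy.

The proof, in Supplementary Material A, rests on three facts. Ranking gives no policy more probability than $1/\prod_sK_s$. An optimal policy nearly attains this cap, and any lead that $\pi$ has over it is a tiny multiple of $D(\pi)$. The audit takes away from $\pi$ a larger multiple of $D(\pi)$. Because both effects scale with the loss, no effect size is needed.

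## 5 THE PRICE OF FAIRNESS

Without fairness, solving the empirical MDP finds a unique optimal policy from $O(\ln(NA/\delta)/\Delta^2)$ samples per pair (see Lemma A.1). The additional factor $N$ in Theorem 4.1 cannot be removed.

**Theorem 5.1.** *Let $S,H\ge2$ and $0<\Delta\le1/4$. There is an MDP with $H$ layers of $S$ states, a unique optimal policy, and nonzero gaps at least $\Delta$, with the following property. For one of its pairs $x$, any fair algorithm that returns the optimal policy with probability at least $1/2$ needs*
$$n_x\ge\frac{(S-1)(H-1)\ln A-2\ln2}{8\Delta^2}.$$

For fixed $A$, the sample complexity of finding the optimal policy fairly is thus $\tilde\Theta(N/\Delta^2)$ per pair.

Algorithm 1 is limited by the least sampled pair, whereas pessimistic methods simply avoid poorly covered actions. A fair algorithm cannot avoid them.

**Theorem 5.2.** *Suppose some pair in the last layer has no samples. Then, in every binary finite-horizon MDP, a fair algorithm gives equal probability to any two policies that agree in the last layer.*

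### 5.1 A STRONGER KIND OF FAIRNESS

Call an algorithm *rank-fair* if $J(\pi)>J(\pi')$ always implies $p(\pi)\ge p(\pi')$. Sampling policies with probability proportional to $e^{\lambda J(\pi)}$, for $\lambda>0$, would have this property. No method of this kind can be both efficient and accurate.

**Theorem 5.3.** *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time rank-fair algorithm can use $\mathrm{poly}(N,1/\epsilon)$ samples per pair to return a policy with $J(\pi)\ge\max J-\epsilon$ with probability at least $3/4$. This holds even for $H=A=2$.*

Abel et al. (2021) prove the hardness of a related problem, counting policies by value. The proofs for this section are in Supplementary Material C.

## 6 UNBOUNDED TRAJECTORY LENGTHS

Discounting is equivalent to ending the episode with probability $1-\gamma$ after each step. Doroudi et al. (2017) identified varying trajectory lengths as a source of unfairness for importance sampling and proposed a heuristic correction. In policy search, the difficulty affects every algorithm.

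**Theorem 6.1.** *Let $N\ge3$, $A\ge2$ and $\gamma\in(0,1)$, and consider binary discounted MDPs.*

*(a) If $n<(A-1)A^{N-2}$, then every fair algorithm has $p(\pi)=p(\pi')$ for all policies $\pi,\pi'$ in every such MDP.*

*(b) The same conclusion holds for every fair algorithm that always observes fewer than $(N-2)(A-1)A^{N-1}$ transitions in total. These may come from trajectories of a known behavior policy or from adaptive queries to a simulator.*

*(c) If $n\ge A^{N-1}$, then a strictly fair algorithm exists.*

With 50 states and two actions, no fair algorithm improves on a uniform guess until every pair has been sampled $2^{48}$ times. The usual reduction to a finite horizon does not help, because truncation slightly changes which policies are tied.

The proof is in Supplementary Material D. Output probabilities are polynomials in the parameters of the MDP, with degrees bounded by the counts. Discounted values are rational functions, with a different denominator $\det(I-\gamma P^\pi)$ for each policy. From any nonuniform fair algorithm we extract a single nonzero polynomial that has factors from exponentially many of these denominators. With a finite horizon, every denominator equals 1.

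## 7 CONCLUSION

Fair policy search is tractable in finite-horizon MDPs, at a price of about a factor $N$ in data. In discounted MDPs it requires exponentially many samples.

Some gaps remain. Our finite-horizon bounds differ by a factor of about $A$, and by a further $H^2$ when the goal is loss $\epsilon$. Theorem 6.1 concerns exact fairness and data sets of bounded size. It does not exclude approximate fairness, or procedures whose number of observed transitions is random and unbounded.

# SUPPLEMENTARY MATERIAL

## A FAIRNESS PROOFS

The first lemma uses the permutation argument of Hoeffding (1963).

**Lemma A.1.** *Let $\hat Q^\pi$ be the action values of a fixed policy in the empirical finite-horizon MDP built from $m_0$ scenarios. For each pair $x$,*
$$\Pr\big(|\hat Q^\pi(x)-Q^\pi(x)|>\theta\big)\le2e^{-2m_0\theta^2}.$$

*Proof.* Permute the samples of each pair independently and uniformly. Let $\bar G$ be the average return of $\pi$ from $x$ over the permuted scenarios. It is an average of $m_0$ independent variables in $[0,1]$ with mean $Q^\pi(x)$.

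Given the original samples, each permuted scenario contains an independent uniform choice among the samples of every pair. No rollout repeats a pair, so the conditional mean of $\bar G$ is $\hat Q^\pi(x)$. Jensen's inequality and Hoeffding's lemma give
$$\mathbf E\, e^{\lambda(\hat Q^\pi(x)-Q^\pi(x))}\le e^{\lambda^2/(8m_0)}$$
for all $\lambda$, and the Chernoff bound finishes the proof. ∎

Apply the lemma with $\theta=\Delta/3$ to a unique optimal policy and all pairs. With high probability that policy is strictly greedy for its own empirical values. This gives the unconstrained bound quoted in Section 5.

*Proof of Theorem 4.1.* The running time is clear, and so is fairness when $n\le2NA$. Assume $n>2NA$. The algorithm uses $2NAm+1\le n$ scenarios.

**Step 1: sizing.** Let $\mathcal G$ be the event $\|\hat Q-Q^*\|_\infty\le\theta$. In both the true and the empirical MDP, optimal action values are maxima over policies. Since $e^{-m\theta^2/2}=\beta/(2NA)$, Lemma A.1 and a union bound give
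$$\Pr(\mathcal G^c)\le 2NA\cdot A^N\Big(\frac{\beta}{2NA}\Big)^{4NA}\le\beta A^{-N}.\tag{1}$$

**Step 2: the law of the ranking stage.** Condition on the sizing data, and let $\kappa=\prod_sK_s\in[1,A^N]$. Fix an optimal $\pi^*$ and any $\pi$, and put $D=D(\pi)$.

For a table $q$ that assigns a number in $[0,1]$ to each pair, consider the following experiment. Flip $m$ independent coins with heads probability $(1+2q(x))/4$ for each pair $x$, and sort the actions of each state as the algorithm does. Let $b(q)$ be the probability that $\pi^*(s)$ is outside the top $K_s$ for some $s$.

In the algorithm, suppose the choices made so far agree with $\pi$. Then the coins at the current state $s$ are independent with heads probabilities $(1+2Q^\pi(s,a))/4$. Let $q^\pi$ be $Q^\pi$ with the entries of $\pi(s)$ and $\pi^*(s)$ exchanged at every state. Sorting treats actions symmetrically, so the chain rule gives
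$$\Pr(\hat\pi=\pi)=\frac{1-b(q^\pi)}{\kappa},\qquad \Pr(\hat\pi=\pi^*)=\frac{1-b(Q^*)}{\kappa}.\tag{2}$$

We claim that $\|q^\pi-Q^*\|_\infty\le D$. For entries that are not exchanged, this follows from $0\le Q^*-Q^\pi\le D$. At each state, the four numbers
$$Q^*(s,\pi^*(s)),\quad Q^*(s,\pi(s)),\quad Q^\pi(s,\pi^*(s)),\quad Q^\pi(s,\pi(s))$$
all lie in $[V^*(s)-D,\,V^*(s)]$. This covers the exchanged entries.

**Step 3: the lead of $\pi$.** For $u,u'\in[1/4,3/4]$,
$$(\sqrt u-\sqrt{u'})^2+(\sqrt{1-u}-\sqrt{1-u'})^2\le2(u-u')^2 .$$
Squared Hellinger distance is subadditive over independent coins. So the square-root probability vectors of the experiments for $Q^*$ and $q^\pi$ are within Euclidean distance $LD$, where $L=\sqrt{NAm}$.

Restricting these vectors to the event that defines $b$ gives $|\sqrt{b(Q^*)}-\sqrt{b(q^\pi)}|\le LD$. With $b^*=b(Q^*)$, it follows that
$$b^*-b(q^\pi)\le2LD\sqrt{b^*}.\tag{3}$$

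Next we show that $b^*\le\beta$ on $\mathcal G$. Define the *score* of a pair with $Y$ heads as $2Y/m-1/2$. Its mean is $q(x)$. By Hoeffding's inequality, all scores are within $\theta$ of their means except with probability at most $2NAe^{-m\theta^2/2}=\beta$.

Suppose this holds for $q=Q^*$. An action that scores at least as high as $\pi^*(s)$ has $Q^*(s,a)\ge V^*(s)-2\theta$. On $\mathcal G$ it then has $\hat Q(s,a)\ge\max_{a'}\hat Q(s,a')-4\theta$. There are at most $K_s$ such actions, counting $\pi^*(s)$ itself, so $\pi^*(s)$ is in the top $K_s$.

**Step 4: the audit.** The audit keeps $\pi$ with probability
$$w(\pi)=1-\delta+\frac\delta N\sum_sV^\pi(s)\le1,$$
and $w(\pi^*)-w(\pi)\ge\delta D/N$. The uniform replacement adds the same probability to every policy. By (2) and (3), given the sizing data, the probability of returning $\pi^*$ minus that of returning $\pi$ is
$$\frac{(1-b^*)\big(w(\pi^*)-w(\pi)\big)-w(\pi)\big(b^*-b(q^\pi)\big)}{\kappa}\ \ge\ \frac D\kappa\Big[(1-b^*)\frac\delta N-2L\sqrt{b^*}\Big].$$

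We have $\beta\le1/64$ and $2L\sqrt\beta=\delta/(4N)$. Thus the bracket is at least $\delta/(2N)$ on $\mathcal G$, and it is always at least $-2L$. Averaging with (1) gives
$$p(\pi^*)-p(\pi)\ge\frac{D}{A^N}\Big[\frac{63}{64}\cdot\frac{\delta}{2N}-2L\beta\Big]\ge\frac{\delta D}{4NA^N},$$
where we used $2L\beta\le\delta/(32N)$. This proves fairness and (a).

**Step 5: accuracy.** Outside an event of probability at most $2\beta+\delta\le2\delta$, three things hold: $\mathcal G$ occurs, every score in the algorithm is within $\theta$ of $Q^{\hat\pi}$, and the audit keeps $\hat\pi$. For the scores, we apply Hoeffding's inequality conditionally on the preceding choices.

Let $D_h$ be the maximum of $V^*-V^{\hat\pi}$ on layer $h$, with $D_{H+1}=0$. At a state $s$ of layer $h$, the $K_s$ actions counted in sizing have $Q^*(s,a)\ge V^*(s)-6\theta$. Their scores are therefore at least $V^*(s)-7\theta-D_{h+1}$. The same bound holds for every score in the top $K_s$, so
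$$V^{\hat\pi}(s)\ge V^*(s)-8\theta-D_{h+1}.$$
Hence $D(\hat\pi)\le8H\theta$. If $D_{h+1}=0$, the chosen action has gap at most $8\theta$. When all nonzero gaps exceed $8\theta$, induction gives $D_h=0$ for every $h$. ∎

## B TIES AND DIVISIBILITY

A binary MDP is described by the probabilities $r_x$ of a nonzero reward and the transition rows $P_x$. We eliminate one coordinate of each row, so that the remaining parameters are independent variables.

Summing over the finitely many data sets shows that $p(\pi)$ is a polynomial. Its degree is at most $n_x$ in $r_x$ and at most $n_x$ in $P_x$. A kernel is *positive* if all permitted transitions have positive probability. For a positive kernel, $\pi$ is the unique maximizer of $J$ whenever every pair outside $\pi$ has negative advantage under $\pi$.

We will use the following fact.

**(F)** *The determinant of a matrix of order at least two, with one column of ones and independent variables elsewhere, is irreducible.*

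Indeed, this determinant has degree one in each row. Any factorization would split the rows between the factors. Homogenizing row by row would then factor the generic determinant, which is irreducible.

Put $d_\pi=\det(I-\gamma P^\pi)$ in the discounted case, and $d_\pi=1$ for a finite horizon. The columns of $I-\gamma P^\pi$ sum to $(1-\gamma)\mathbf 1$. Replacing the last column by this sum shows, by (F), that $d_\pi$ is irreducible in the discounted case when $N\ge2$.

**Lemma B.1.** *Let $\pi'$ differ from $\pi$ only in using the pair $x$ at state $s$. For a fair algorithm, $p(\pi)-p(\pi')$ is divisible by the polynomial*
$$T_{\pi,x}=d_\pi\,\big(Q^\pi(x)-V^\pi(s)\big).$$

*Proof.* First, $T_{\pi,x}$ is irreducible and has degree one in $r_x$. For a finite horizon, this holds because the coefficient of $r_x$ is the constant $1/H$. With discounting, the Schur complement formula gives
$$T_{\pi,x}=\det\begin{pmatrix}I-\gamma P^\pi&r^\pi\\ e_s^\top-\gamma P_x&r_x\end{pmatrix}.$$
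The first $N$ columns sum to $(1-\gamma)\mathbf1$, so (F) applies. The coefficient of $r_x$ is $d_\pi$.

Now restrict the variables other than $r_x$ to a small open set on which:

- the rows at each state are near a common positive row;
- the reward probabilities of the pairs of $\pi$ are near $3/4$;
- the other reward probabilities are near $1/4$.

The root of $T_{\pi,x}$ in $r_x$ is then near $3/4$. At the root, $V^\pi=V^{\pi'}$, and every pair outside $\pi\cup\pi'$ has negative advantage. So $\pi$ is the unique maximizer just below the root, and $\pi'$ is the unique maximizer just above it. By fairness and continuity, $p(\pi)=p(\pi')$ at the root.

The root is a rational function of the other variables, and this equality holds on an open set. Hence $T_{\pi,x}$ divides $p(\pi)-p(\pi')$ over the field of rational functions in those variables. Since $T_{\pi,x}$ is irreducible, Gauss's lemma gives divisibility as polynomials. ∎

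## C PROOFS FOR THE PRICE OF FAIRNESS

*Proof of Theorem 5.1.* Each layer $h$ has one special state $z_h$ and $S-1$ ordinary states. Call the ordinary states before the last layer *free*. There are $F=(S-1)(H-1)$ of them. Define an MDP $M_u$ as follows.

- At a free state, action 1 leads to a uniformly random ordinary state of the next layer. The other actions lead to the next special state.
- At $z_h$ with $h<H$, action 1 leads to $z_{h+1}$.
- In the last layer, action 1 pays a Bernoulli reward. Its mean is $1/2$ at ordinary states and $1/2-u$ at $z_H$.
- All remaining actions end the episode, and there are no other rewards.

In $M_\Delta$, the unique optimal policy $\pi^*$ always takes action 1, and every other action has gap at least $\Delta$. In $M_0$ there are $A^F$ optimal policies, including $\pi^*$.

Fix an optimal policy $\pi$ of $M_0$ and perturb $M_0$ in two ways. First, with probability $t$, send each pair before the last layer to a uniformly random state of the next layer. Second, let each pair outside $\pi$ instead end the episode without reward with probability $t$.

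Now $V^\pi=1/2$ everywhere, all pairs outside $\pi$ have negative advantage, and $\pi$ reaches every state. So $\pi$ is the unique maximizer of $J$. As $t\to0$, the law of the data converges in total variation, and fairness shows that $\pi$ is a most likely output in $M_0$. This holds for all $A^F$ optimal policies, so $p(\pi^*)\le A^{-F}$ in $M_0$.

The MDPs $M_\Delta$ and $M_0$ differ only at $x=(z_H,1)$. The relative entropy of the data under $M_\Delta$ with respect to $M_0$ is at most $4\Delta^2n_x$. Applying the data processing inequality to the event that $\pi^*$ is returned gives
$$4\Delta^2n_x\ge\tfrac12F\ln A-\ln2.\qquad∎$$

*Proof of Theorem 5.2.* Let $x_0=(z,a_0)$ be the unsampled pair. No $p(\pi)$ involves $r_{x_0}$. Let $x_0\in\pi$, and let $\pi'$ be obtained by switching to a pair $x$, either at $z$ or at a state before the last layer.

Then $T_{\pi,x}$ involves $r_{x_0}$. For a switch at $z$, its coefficient is $-1/H$. For an earlier state, its coefficient is $1/H$ times the difference between the two actions' probabilities of reaching $z$, which is a nonzero polynomial. Lemma B.1 therefore forces $p(\pi)=p(\pi')$.

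Any two policies that agree in the last layer are connected by such switches: change the action at $z$ to $a_0$, change the earlier actions, and restore the action at $z$. ∎

*Proof of Theorem 5.3.* We reduce from MAX-CUT. Take a graph with $\ell$ vertices, none isolated, whose maximum cut has size $c^*$. Put $R=\ell+3$.

The first layer consists of the vertices and one more state $s_0$. Both actions at $s_0$ end the episode with a Bernoulli reward of mean $1/2$. The second layer has $R$ states for each ordered edge $(i,j)$. At these states, action 1 pays 1 and action 2 pays 0. At vertex $i$, action 1 leads to a uniformly random state of an edge $(i,\cdot)$, and action 2 to a uniformly random state of an edge $(\cdot,i)$.

The actions at the vertices define a cut. The states of $(i,j)$ are unreachable exactly when $i$ takes action 2 and $j$ takes action 1. A cut of size $c$ thus leaves $Rc$ states unreachable.

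Every reachable state has probability at least $2\epsilon$, where $\epsilon=1/(2\ell(\ell+1)R)$. Hence a policy is within $\epsilon$ of $\max J$ exactly when it maximizes $J$, which means taking action 1 at all reachable second-layer states. Each assignment to the vertices with cut size $c$ extends to $2\cdot2^{Rc}$ maximizers.

Fix any $\pi'$ and lower the mean reward of $(s_0,\pi'(s_0))$ by $t$. At least $2^{Rc^*}$ policies are then strictly better than $\pi'$, so rank-fairness gives $p(\pi')\le2^{-Rc^*}$. Letting $t\to0$ gives the same bound in the original MDP.

The maximizers whose cut is not maximum therefore have total probability at most
$$2^{\ell+1}\,2^{R(c^*-1)}\,2^{-Rc^*}=1/4.$$
On simulated data, the algorithm produces a maximum cut with probability at least $1/2$, in polynomial time. ∎

## D THE DISCOUNTED THRESHOLD

**Leading terms.** Let $f_\pi(y,\omega)$ be finitely many polynomials, not all zero. Substitute
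$$y_i=\sigma_i\,t^{C^i},\qquad\sigma_i\in\{-1,+1\},\tag{4}$$
where the integer $C\ge2$ exceeds all their degrees. Different monomials in $y$ give different powers of $t$.

The *leading monomial* $y^\alpha$ is the one with the smallest power among those occurring in the family. If $h_\pi(\omega)$ are its coefficients, then as $t\downarrow0$,
$$f_\pi=\sigma^\alpha t^{\nu}\big(h_\pi(\omega)+O(t)\big)$$
for a common exponent $\nu$. Leading terms of individual polynomials multiply. Hence if $g$ divides $f_\pi$, the leading coefficient of $g$ divides $h_\pi$. The same holds for $f_\pi-f_{\pi'}$ and $h_\pi-h_{\pi'}$.

**Lemma D.1.** *Consider a discounted MDP with at least two states. Fix a policy $\pi^0$, and list the pairs as $x_1,x_2,\dots$ with those of $\pi^0$ last. Give $x_i$ the mean reward $y_i$ in (4). Say that $\pi$ is selected if, for all small $t$, every pair outside $\pi$ has negative advantage under $\pi$.*

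*(i) If all signs are $-1$, then $\pi^0$ is selected for every kernel.*

*(ii) Let $x_j$ be the first pair of a policy $\pi$. There is a nonempty open set $U_\pi$ of positive kernels on which $\pi$ is selected whenever $\sigma_1=\dots=\sigma_{j-1}=-1$ and $\sigma_j=+1$.*

*Both statements remain true if the weights $\gamma P_x$ in the Bellman equations are perturbed by $o(1)$ as $t\downarrow0$.*

*Proof.* The advantage of $x_i\notin\pi$ has the form
$$y_i+\sum_{x_l\in\pi}c_{il}\,y_l,$$
with coefficients that are continuous in the weights. In (i), and in (ii) for $i<j$, the negative term $y_i$ dominates. In (ii) for $i>j$, it suffices that $c_{ij}<0$.

The number $c_{ij}$ is the advantage of $x_i$ when the only reward is 1 at $x_j$. Take the kernel in which the pairs of $\pi$ lead to the state of $x_j$ and all other pairs lead to a different state. Then $V^\pi\ge\gamma/(1-\gamma)$ everywhere, while $Q^\pi(x_i)=\gamma^2/(1-\gamma)$. So all the $c_{ij}$ are negative at this kernel and at nearby positive kernels. ∎

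*Proof of Theorem 6.1(a) and (b).* Suppose a fair algorithm has output polynomials $p(\pi)$ that are not all equal. Label an arbitrary state as state 1. Fix a policy $\pi^0$, and order the pairs as in Lemma D.1, with $x_1$ a pair at state 1 outside $\pi^0$. Let $\Pi_1$ be the set of the $A^{N-1}$ policies that contain $x_1$.

**Step 1: the leading term in the rewards.** Put $r_{x_i}=1/2+y_i$. The common shift by $1/2$ changes no advantage. Let $y^\alpha$ be the leading monomial of the family $p(\pi)-p(\pi^0)$, with coefficients $h_\pi(P)$. These are not all zero, and $h_{\pi^0}=0$. If $\pi$ is selected at a positive kernel $P$, fairness gives
$$\sigma^\alpha h_\pi(P)\ge\sigma^\alpha h_{\pi'}(P)\quad\text{for all }\pi'.\tag{5}$$

Suppose $\alpha_i$ were odd for some $i\ge2$. A policy $\pi\in\Pi_1$ is selected on $U_\pi$ with $\sigma_1=+1$ and either value of $\sigma_i$. By (5), all the $h_{\pi'}$ would agree on $U_\pi$, and so would all be the zero polynomial. This is impossible. Hence $\sigma^\alpha=\sigma_1^{\alpha_1}$.

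If $\pi\notin\Pi_1$, then on $U_\pi$ each of $\pi$ and $\pi^0$ is selected by some signs with $\sigma_1=-1$. Applying (5) to both gives $h_\pi=h_{\pi^0}=0$ on $U_\pi$, and hence identically. If $\alpha_1$ were even, the value of $\sigma_1$ would not matter, and the same argument would give $h_\pi=0$ on $\Pi_1$ as well. So $\alpha_1$ is odd.

The polynomials $h_\pi$ with $\pi\in\Pi_1$ are therefore not all zero. They have three properties.

- **(P1)** $h_\pi\ge0$ at every positive kernel. This is (5) for $\pi^0$, with all signs $-1$.
- **(P2)** Suppose that $P$ is positive and that, when the only reward is 1 at $x_1$, every pair outside $\pi$ has negative advantage. Then $h_\pi(P)\ge h_{\pi'}(P)$ for all $\pi'$. Indeed, $\pi$ is selected when $\sigma_1=+1$.
- **(P3)** $h_\pi$ is divisible by $\prod_{\pi'}d_{\pi'}$, where the product is over the $A-1$ policies that differ from $\pi$ only at state 1.

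For (P3), Lemma B.1 shows that $T_{\pi',x_1}$ divides $p(\pi)-p(\pi')$. It is a linear form in $y$ with leading term $d_{\pi'}y_1$. So $d_{\pi'}$ divides $h_\pi-h_{\pi'}=h_\pi$. These $A-1$ determinants are irreducible and involve different sets of variables, so their product divides $h_\pi$.

**Step 2: the leading term in the transitions to state 1.** For each pair $x$ at a state other than 1, make the invertible affine change of variables
$$P_x(1)=\tfrac12+z_x,\qquad P_x(s)=\tfrac12\omega_x(s)\ \ (2\le s<N),\qquad P_x(N)=\tfrac12\omega_x(N)-z_x,$$
where $\sum_{s\ge2}\omega_x(s)=1$. The rows at state 1 remain as additional variables.

Let $\pi\in\Pi_1$, and let the only reward be 1 at $x_1$. Reward is earned only at state 1, so $V^\pi(1)\ge1$ is the largest state value. Every other pair at state 1 has action value at most $\gamma V^\pi(1)$, and hence negative advantage.

For the remaining states, set $c=\gamma/(2-\gamma)$ and $u(s)=V^\pi(s)/V^\pi(1)-c$. Since $c=\gamma(1+c)/2$, every pair $x$ at a state $s\ge2$ satisfies
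$$\frac{Q^\pi(x)}{V^\pi(1)}-c=\gamma(1-c)\,z_x+\gamma\sum_{s'\ge2}P_x(s')\,u(s').$$
These are Bellman equations on the $N-1\ge2$ states $2,\dots,N$. The rewards are a fixed positive multiple of $z_x$. As $z\to0$, the weights tend to those of the kernel $\omega$ with discount $\gamma/2$.

Fix $\pi^1\in\Pi_1$. Order the pairs at states $2,\dots,N$ with those of $\pi^1$ last, and make the substitution (4) for $z$. Lemma D.1 applies to this smaller problem. Thus, for each $\pi\in\Pi_1$, there is a nonempty open set of the remaining variables on which, for small $t$, one choice of signs makes $\pi$ satisfy the hypothesis of (P2) and another makes $\pi^1$ satisfy it.

Let $z^{\alpha'}$ be the leading monomial of $(h_\pi)_{\pi\in\Pi_1}$, with coefficients $k_\pi$. By (P1), $\sigma^{\alpha'}k_\pi\ge0$ on an open set for every choice of signs. Some $k_\pi$ is nonzero, so all exponents in $\alpha'$ are even.

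Now (P2) gives both $k_\pi\ge k_{\pi^1}$ and $k_{\pi^1}\ge k_\pi$ on the open set belonging to $\pi$. Consequently **all the $k_\pi$ are one and the same nonzero polynomial $k$.**

**Step 3: counting the factors of $k$.** Let $\pi'$ differ from $\pi\in\Pi_1$ only in using $x'$ at state 1. We evaluate $d_{\pi'}$ at $z=0$.

Replace the last column of $I-\gamma P^{\pi'}$ by the sum of all its columns, $(1-\gamma)\mathbf1$. Below its first entry, the first column is constantly $-\gamma/2$, so a multiple of the last column clears those entries. Expanding along the first column gives
$$d_{\pi'}\big|_{z=0}=(1-\gamma)\big(1+\tfrac\gamma2-\gamma P_{x'}(1)\big)\,E_\pi .$$
Here $E_\pi$ is a determinant of order $N-1$. Its last column consists of ones, and its other entries are
$$\mathbb 1\{s=s'\}-\tfrac\gamma2\,\omega_{(s,\pi(s))}(s'),\qquad 2\le s\le N,\quad 2\le s'<N.$$

This value at $z=0$ is a nonzero polynomial, so it is the leading coefficient of $d_{\pi'}$ in $z$. By (P3), $E_\pi^{A-1}$ divides $k$ for every $\pi\in\Pi_1$.

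By (F), the $E_\pi$ are irreducible. They involve different sets of variables, so no two are proportional. Hence
$$\prod_{\pi\in\Pi_1}E_\pi^{A-1}\quad\text{divides}\quad k.\tag{6}$$

A pair $x$ at a state other than 1 belongs to $A^{N-2}$ policies of $\Pi_1$, and each corresponding $E_\pi$ has degree one in $\omega_x$. Taking coefficients and making affine changes within a row do not raise the degree in that row. So $k$ has degree at most $n_x$ in $\omega_x$, and (6) gives
$$n_x\ge(A-1)A^{N-2}.$$
State 1 was arbitrary, so this holds for every pair. This proves (a).

For (b), the probability of a sequence of observations contains one transition probability for each observed transition, however the pairs were chosen. So $p(\pi)$ is again a polynomial, and its total degree in $P$ is at most the largest number of transitions observed. Lemma B.1 and the argument above apply unchanged. The product in (6) has total degree $(N-2)(A-1)A^{N-1}$, which proves (b). ∎

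*Proof of Theorem 6.1(c).* Define
$$g_\pi=\Big(\prod_{\pi'}d_{\pi'}\Big)\Big(J(\pi)-A^{-N}\sum_{\pi'}J(\pi')\Big),$$
where $\pi'$ ranges over all policies. By Cramer's rule, $d_\pi$ and $d_\pi J(\pi)$ are polynomials of degree at most one in $(r_x,P_x)$ for each $x\in\pi$, and they involve no other pairs. So $g_\pi$ is a polynomial of degree at most $A^{N-1}$ in each $(r_x,P_x)$.

Each of its monomials has an unbiased estimator, namely a product of indicators on distinct samples. Fix one such estimator for each monomial. This gives bounded unbiased estimators $\hat g_\pi$ with $\sum_\pi\hat g_\pi=0$.

For a small enough constant $\lambda>0$, we may return $\pi$ with probability $A^{-N}+\lambda\hat g_\pi$. Then $p(\pi)=A^{-N}+\lambda g_\pi$. Every $d_{\pi'}$ is positive for a stochastic kernel, so $p(\pi)>p(\pi')$ whenever $J(\pi)>J(\pi')$. ∎
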